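# On Replacing ReLU by Sigmoid in Deep Nets: Depth Doubling and the Price of Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many hidden layers a sigmoid net needs in order to replace a ReLU net. Zeng, Lin, Yao and Zhou approximated one ReLU by two sigmoid layers of fixed size, with weights polynomial in the inverse accuracy, and so turned $L$ ReLU layers into $2L$ sigmoid layers. We prove that, with such weights, not one of these layers can be saved at polynomial cost. For every $L\ge2$ we give an explicit ReLU net with $L$ hidden layers, $d=(k+1)^{L-1}$ inputs and $\mathcal O(d)$ weights equal to $\pm1$. Sigmoid nets with $2L$ hidden layers approximate it arbitrarily well with $\mathcal O(d)$ free parameters. With $2L-1$ hidden layers, $2^k$ parameters are necessary and sufficient, up to factors polynomial in $d$. We also determine the exponent of the optimal size, within a factor of two, at every smaller depth $D\ge2$. It depends only on $\lfloor D/2\rfloor$. In particular, the $L_1$ radial function $(\|x\|_1-1)_+$ needs exponential size with three sigmoid layers and linear size with four.

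## 1. Introduction

Designing a deep net involves choosing an activation function and a depth, and the two choices interact. Smooth activations approximate smooth functions efficiently with one hidden layer (Mhaskar, 1996), whereas ReLU nets need additional depth for the same task (Yarotsky, 2017). Since depth makes training harder, it is useful to know how many layers of one kind are worth a layer of the other.

Zeng et al. (2021) addressed this question to motivate their ADMM algorithm for deep sigmoid nets. They approximated ReLU in $L^p$ within $\varepsilon$ by a sigmoid net with two hidden layers and 27 parameters of magnitude $\mathcal O(\varepsilon^{-7})$. Substituting this net for every neuron doubles the depth and multiplies the size by a constant. Zhang et al. (2024) obtained the same doubling for a large class of activations and asked whether their factors are optimal.

Neuron-by-neuron substitution looks wasteful. It writes ReLU as $t$ times a step function, spending one layer on the step and another on the product. A better construction might overlap consecutive stages, or use a wider net to predict the next steps early. A lower bound for a single neuron cannot exclude this. Indeed, two sigmoid layers of accuracy-independent size approximate each of our targets, whatever its ReLU depth. We show that every such shortcut has exponential cost. Our contributions are as follows.

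- **Optimal depth.** For every $L\ge2$, a sigmoid net with $2L-1$ hidden layers needs exponential size to replace an explicit ReLU net with $L$ hidden layers. This holds with skip connections and with weights bounded by any fixed power of $1/\varepsilon$.

- **Depth–size trade-off.** The lower bound is sharp up to polynomial factors at depths $2L-2$ and $2L-1$. Its exponent is sharp up to a factor of two at all smaller depths $D\ge2$. At even depths there is also a version with constant error.

- **Methodology.** We construct a random restriction that uses up one ReLU layer of the target and neutralizes two layers of any small sigmoid net.

Section 2 introduces the nets and the target. Section 3 states the results. Section 4 discusses earlier work and the idea of the proof. The proofs are in the appendices.

**Notations.** We write $\sigma(t)=1/(1+e^{-t})$, $t_+=\max\{t,0\}$ and $H(t)=\mathbf 1_{\{t>0\}}$. The $L^p$ norms on $I=[-1,1]^d$ refer to the uniform probability measure. The closed unit polydisc of $\mathbb C^d$ is $\mathbb U$, and $\|P\|=\max_{\mathbb U}|P|$. Degrees are total degrees and logarithms are natural.

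## 2. Deep Sigmoid Nets and Nested $L_1$ Radial Functions

A *sigmoid net of depth $D$* has the input coordinates as its units in layer $0$. A neuron in hidden layer $i\in\{1,\dots,D\}$ computes $\sigma(b+\sum_u w_uu)$, where $u$ ranges over units of any earlier layers. The output is an affine combination of units. Layers may be empty, so shallower nets are included.

The *size* is the number of nonzero weights plus the number of thresholds, one for each neuron and one for the output. Our lower bounds place no restriction on the thresholds. Our constructions connect only consecutive layers, and their thresholds obey the same bound as their weights.

Fix integers $k\ge1$ and $L\ge2$. Define $T_\ell$ on $\mathbb R^{(k+1)^\ell}$ by
$$
T_0(t)=t,\qquad T_{\ell+1}(x^0,\dots,x^k)=T_\ell(x^0)+\sum_{j=1}^k|T_\ell(x^j)|,
$$
where $x^0,\dots,x^k$ are consecutive blocks of variables. The target is
$$
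f=(T_{L-1})_+\quad\text{on } I=[-1,1]^d,\qquad d=(k+1)^{L-1}.
$$

A ReLU net with $L$ hidden layers and $\mathcal O(d)$ weights $\pm1$ computes $f$ exactly. Its layer $i<L$ holds $(\pm T_{i-1})_+$ for every block, and its layer $L$ holds $f$.

For $L=2$ we have $f(x)=(\|x+e_1\|_1-1)_+$ on $I$, where $e_1$ is the first coordinate vector. This is a translate of the $L_1$ radial function studied by Safran and Shamir (2017) and used in the simulations of Zeng et al. (2021, Section 5.4).

Given $p\in[1,\infty]$, $a\ge1$ and $\varepsilon\in(0,1)$, let $\mathcal S_D$ be the least size of a sigmoid net $F$ of depth $D$, with weights bounded by $\varepsilon^{-a}$, such that $\|F-f\|_{L^p(I)}\le\varepsilon$.

## 3. Depth Doubling for Deep Sigmoid Nets

### 3.1 Lower bound below depth $2L$

For $2\le D\le2L-1$, put
$$
q=\lfloor D/2\rfloor,\qquad r=\Big\lfloor\frac{L-1}{q}\Big\rfloor,\qquad m=(k+1)^r-1,\qquad
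N_0=\frac{\min\{2^m,\log(1/\varepsilon)\}}{10^4\,a\,d^9}.\tag{1}
$$
In particular, $m=k$ when $D$ is $2L-2$ or $2L-1$.

**Theorem 1.** *For all $2\le D\le 2L-1$, $p\in[1,\infty]$, $a\ge1$ and $\varepsilon\in(0,1)$, we have $\mathcal S_D>N_0$.*

### 3.2 Matching constructions

**Theorem 2.** *Let $1\le p<\infty$. There is a constant $C$, depending only on $p$, such that the following hold for $a\ge C$ and $\varepsilon\le2^{-d}$:*

*(a) $\mathcal S_{2L}\le Cd$;*

*(b) $\mathcal S_{2L-1}\le\mathcal S_{2L-2}\le Cdk\,2^k$;*

*(c) $\mathcal S_D\le Cd^2\,4^m$ for $2\le D\le2L-1$;*

*(d) $\mathcal S_{2L-1}\le Cd\log^2(1/\varepsilon)$.*

Table 1 combines the two theorems.

**Table 1.** Size required for $f$, with $p<\infty$ and $a\ge C$ fixed and $\varepsilon$ sufficiently small. The last two rows omit factors polynomial in $d$.

| Activation | Hidden layers | Size |
|---|---|---|
| ReLU | $L$ | $\mathcal O(d)$ |
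| sigmoid | $2L$ | $\mathcal O(d)$ |
| sigmoid | $2L-2$ or $2L-1$ | $2^k$ |
| sigmoid | $2q$ or $2q+1$, with $1\le q<L$ | between $2^m$ and $4^m$ |

For fixed $L$, the last of the $2L$ layers therefore reduces the size from $2^{\Theta(d^{1/(L-1)})}$ to $\mathcal O(d)$. Passing from depth $2q$ to depth $2q+1$ does not change the order of the exponent.

**Remark 1: The role of saturation.** The softplus neuron $\delta\log(1+e^{t/\delta})$ is within $\delta\log 2$ of $t_+$. Hence $L$ softplus layers of size $\mathcal O(d)$ suffice for $f$, and smoothness alone forces no extra depth. Our proof uses the fact that a steep sigmoid is almost constant on both sides of its threshold. The results also hold for $\tanh$, up to constants, since $\tanh t=2\sigma(2t)-1$.

**Remark 2: Scope.** The exponential bound concerns very high accuracy, as in the requirement that the size be independent of $\varepsilon$. Theorem 2(d) shows that this is unavoidable at depth $2L-1$. The bound remains exponential for $a$ as large as $2^{m/2}$. We do not treat completely unrestricted weights, and we do not close the gap between $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$.

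### 3.3 Lower bound at constant error

Under a distribution concentrated near the zero set of $T_{L-1}$, small sigmoid nets of depth $2L-2$ barely improve on the constant prediction $1/2$ for the sign of $T_{L-1}$.

**Theorem 3.** *Let $D=2q\le2L-2$ and suppose $N_0\ge1$ in (1). Let*
$$
g=\varepsilon^{-1}\big[(T_{L-1})_+-(T_{L-1}-\varepsilon)_+\big],
$$
*which is a $[0,1]$-valued ReLU net with $L$ hidden layers and size $\mathcal O(d)$. There is an absolutely continuous probability measure $\mu$ on $I$ such that every sigmoid net $F$ of depth $D$ and size $N$, with weights bounded by $\varepsilon^{-a}$, satisfies*
$$
\int(F-g)^2\,d\mu\ge\frac14\Big(1-\frac N{N_0}\Big).
$$

## 4. Related Work and Discussions

### 4.1 Sigmoid nets versus ReLU nets

The closest results are upper bounds. Besides the construction of Zeng et al. (2021, Section 2), Zhang et al. (2024) showed that tripling the width and doubling the depth suffices for many activations, including the sigmoid. They also showed that softplus and its relatives need no extra layers, and they left lower bounds open. Theorem 2(a) is a version of these known constructions.

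For the sigmoid with polynomially bounded weights, Theorem 1 shows that $2L$ is exactly the right depth for every $L\ge2$, even if any polynomial increase in size is allowed. It also limits the conclusion of Zeng et al. (2021, Section 4.1) that sigmoid nets need fewer layers than ReLU nets. That conclusion does not extend beyond particular function classes such as the ones they list.

### 4.2 Depth separation and challenges

Eldan and Shamir (2016) separated one hidden layer from two, and Telgarsky (2016) separated depths that are far apart. Safran and Shamir (2017) used the many facets of the $L_1$ ball against ReLU nets with one hidden layer. Safran (2026) separated all adjacent depths of ReLU nets. His target contains exponentially many copies of a simpler target, and on most copies the first layer of a small net collapses. We use this localization strategy.

Random restrictions of tree-shaped formulas are classical in circuit complexity (Håstad, 1986). Li et al. (2026) adapted restrictions to sigmoid circuits on Boolean inputs by replacing neurons with Taylor polynomials, and obtained polynomial lower bounds. We also use Taylor replacement. Like Safran's, our bounds involve extreme scales, which puts them outside the regime of the circuit barriers of Vardi and Shamir (2020).

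An argument that removes one layer of the net for each layer of the target stops at depth about $L$. To reach $2L-1$ we must remove two. The second of these layers has curved decision boundaries, which jump whenever a neuron of the first switches. Moreover, earlier sigmoid layers do not become affine on a small region, because later weights can amplify their nonlinear terms.

### 4.3 Main idea of proof

We keep the earlier layers and maintain one invariant: they are holomorphic and bounded on a small complex polydisc. Each round has three steps.

1. At a random scale, every neuron of the next layer is either nearly a polynomial or nearly a step function (Lemma 7).
2. Each pre-activation of the layer after it is then close to one global polynomial plus a piecewise constant function (Lemma 8). Saturated neurons can shift this polynomial but cannot change its gradient.
3. The zero set of $T_r$ has facets with $2^m$ different normals, and a nonconstant polynomial of low degree is nearly constant on few of them (Lemma 6). Near a random point of the zero set, both layers therefore satisfy the invariant (Lemma 9).

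After $q$ rounds the target is a single ReLU and at most one hidden layer remains. The output is then a polynomial plus steps, which cannot reproduce a change of slope.

## Appendix A. Preliminaries

### A.1 Standard facts

**The sigmoid in the complex plane.** If $|\operatorname{Im}z|\le1$, then $\operatorname{Re}e^{-z}>0$, so $|\sigma(z)|\le1$. If $|\operatorname{Re}z|\ge1$, then
$$
|\sigma(z)-H(\operatorname{Re}z)|\le2e^{-|\operatorname{Re}z|}.\tag{2}
$$
Considering $|R|\le2$ and $|R|\ge2$ separately gives
$$
R\in\mathbb R,\ \ |z-R|\le\tfrac13(1+|R|)\quad\Longrightarrow\quad\sigma\text{ is holomorphic at }z\text{ and }|\sigma(z)|\le2.\tag{3}
$$

**Taylor and Schwarz estimates.** Let $G$ be holomorphic and bounded by $M$ on $e^s\mathbb U$, where $s\ge1$. Cauchy's estimate on complex lines bounds its homogeneous part of degree $i$ by $Me^{-is}$ on $\mathbb U$. Hence, for $\lambda>0$, its Taylor polynomial $P$ of degree $\lfloor\lambda/s\rfloor$ satisfies
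$$
\|G-P\|\le2Me^{-\lambda}.\tag{4}
$$
For any polynomial $P$, the Schwarz lemma gives
$$
|P(w)-P(x)|\le4\|w-x\|_\infty\|P\|\qquad\text{if }\|x\|_\infty\le\tfrac12,\ \|w-x\|_\infty\le\tfrac12.\tag{5}
$$

**Sign patterns** (Warren, 1968, Theorem 3). If $n\ge d$, then $n$ real polynomials of degree at most $\Delta$ on $\mathbb R^d$, with $\Delta\ge1$, realize at most $(4e\Delta n/d)^d$ sign vectors in $\{\pm1\}^n$.

### A.2 Linear pieces of the target

Each $T_\ell$ is positively homogeneous and 1-Lipschitz for $\|\cdot\|_1$. For $r'\le\ell$ and consecutive blocks $x^1,\dots,x^b$ of length $(k+1)^{r'}$,
$$
T_\ell(x^1,\dots,x^b)=T_{\ell-r'}\big(T_{r'}(x^1),\dots,T_{r'}(x^b)\big).\tag{6}
$$

Number the variables of $T_\ell$ as $x_0,\dots,x_{n-1}$. There is a tree on $\{0,\dots,n-1\}$ with root $0$ such that
$$
T_\ell=y_0,\qquad\text{where}\quad y_i=x_i+\sum_{j\text{ child of }i}|y_j|.\tag{7}
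$$
To obtain the tree for $T_{\ell+1}$, take $k+1$ trees for $T_\ell$ and attach the last $k$ roots to the first.

**Lemma 4 (Linear pieces).** *Let $n=(k+1)^\ell\ge2$. For every $s\in\{\pm1\}^{n-1}$ there is $c_s\in\mathbb R^{n-1}$ with $\|c_s\|_1\le1/3$ such that*
$$
T_\ell(x_0,v)=x_0+s\cdot v\qquad\text{whenever }x_0\in\mathbb R,\ \|v-c_s\|_\infty\le1/(6n^2).
$$

**Proof.** Put $s_0=1$ and $t_j=s_js_{\operatorname{parent}(j)}$ for $j\ge1$. If every $y_j$ with $j\ge1$ has sign $t_j$, then
$$
s_iy_i=s_ix_i+\sum_{j\text{ child of }i}s_jy_j,
$$
so $y_0=\sum_is_ix_i$.

For $j\ge1$, let $v^*_j$ be $t_j$ minus the number of children of $j$. Then $\|v^*\|_1\le2n$, and induction from the leaves gives $y_j(v^*)=t_j$. These $y_j$ do not involve $x_0$ and are 1-Lipschitz for $\|\cdot\|_1$. Their signs therefore persist when $\|v-v^*\|_\infty\le1/n$. By homogeneity we may take $c_s=v^*/(6n)$. ∎

### A.3 Small values of polynomials

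The following lemma is a quantitative form of the Schwartz–Zippel argument.

**Lemma 5.** *Let $X$ be a random vector in $[-1,1]^n$ and let $0<h\le1$. Suppose that*
$$
\mathbb P\big(|X_i-\zeta|\le h\mid X_1,\dots,X_{i-1}\big)\le\alpha\qquad\text{for all }i\text{ and all }\zeta\in\mathbb C.
$$
*Let $P$ have degree at most $\nu$ and let $z\in\mathbb C^n$ satisfy $\|z\|_\infty\le1$. Then $|P(X)|\ge(h/3)^{n\nu}|P(z)|$ with probability at least $1-n\nu\alpha$.*

**Proof.** Replace the coordinates of $z$ by those of $X$ one at a time. At step $i$, condition on $X_1,\dots,X_{i-1}$ and consider
$$
\pi(t)=P(X_1,\dots,X_{i-1},t,z_{i+1},\dots,z_n).
$$
If $\pi\not\equiv0$, then with probability at least $1-\nu\alpha$ every root $\zeta$ satisfies $|X_i-\zeta|>h$. In that case
$$
|z_i-\zeta|\le2+|X_i-\zeta|\le(3/h)|X_i-\zeta|,
$$
so $|\pi(X_i)|\ge(h/3)^\nu|\pi(z_i)|$. The last inequality is trivial if $\pi\equiv0$. Multiplying over $i$ proves the lemma. ∎

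## Appendix B. Proofs for Theorems 1 and 3

Throughout this appendix we assume $1\le N\le N_0$. Set
$$
B=\varepsilon^{-a},\qquad\Delta=9ad^2,\qquad\tau=\frac{\log(1/\varepsilon)}{6d^2},\qquad\lambda=\Delta\tau,
$$
$$
J=\Big\lfloor\frac{\min\{2^m,\log(1/\varepsilon)\}}{1080\,ad^7}\Big\rfloor,\qquad\gamma=\frac\tau J,\qquad\rho_j=e^{-\tau-j\gamma}.
$$
Using $d\ge2$, we obtain
$$
J\ge9d^2N_0,\qquad8d\Delta J\le2^m,\qquad\tau\ge\gamma\ge20d^3\Delta,\qquad4NB\le e^{\lambda-4d\tau}.\tag{8}
$$
For the last inequality, note that $B=e^{6ad^2\tau}$ and $4N\le4J\le e^\tau$. We also have $m\le d-1$ and $q\le d-1$.

We regard $T_\ell$, for $\ell\le L-1$, as a function on $\mathbb R^d$ that depends on the first $(k+1)^\ell$ coordinates.

### B.1 Anti-concentration lemma

Let $r\le r'\le\ell\le L-1$ and $n=(k+1)^{r'}$. Split the first $(k+1)^\ell$ coordinates into blocks of length $n$, and call the first coordinate of each block *leading*.

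A *facet point* of type $(\ell,r')$ is the following random point $X$. Independently for each block, choose $s$ uniformly in $\{\pm1\}^{n-1}$, choose $v$ uniformly in the cube $\|v-c_s\|_\infty\le1/(12n^2)$, and set the block equal to $(-s\cdot v,v)$. Coordinates outside the blocks are independent and uniform on $[-\frac12,\frac12]$. Then $X\in\frac12I$.

A *test point* is either a facet point or a uniform point of one of the boxes
$$
I_\pm=\{w\in\tfrac12I:\ \pm w_1\ge\tfrac14\}.
$$

**Lemma 6 (Anti-concentration).** *Let $X$ be a test point. Let $P$ have degree $\nu$ and $P(0)=0$, and let $\mathcal C\subset\mathbb R$ have at most $2^{d^2}$ elements. With probability at least $1-\nu/(4\Delta J)$,*
$$
|P(X)+c|\ge e^{-6d^3\nu}\|P\|\qquad\text{for all }c\in\mathcal C.
$$

**Proof.** We may assume $\nu\ge1$. First let $X$ be a facet point. Its signs determine the subspace $E$ on which every block has the form $(-s\cdot v,v)$.

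*Step 1: $P$ is large somewhere on $E$.* Define an auxiliary point $X'\in E\cap I$ by choosing its non-leading coordinates independently of each other, of the signs and of $X$. Within each block, $v_j$ is uniform on $[4^{-j},2\cdot4^{-j}]$. Outside the blocks, the coordinates are uniform on $[0,1]$.

For such $v$, the $2^{n-1}$ numbers $s\cdot v$ are at least $\frac23\,4^{-(n-1)}$ apart. To see this, consider the first index at which two sign vectors differ.

List the non-leading coordinates first. Then $X'$ satisfies the hypothesis of Lemma 5 with $h=\frac12\,8^{-(n-1)}$ and $\alpha=2^{-(n-1)}\le2^{-m}$. Since $h/3\ge e^{-2d^2}$, with probability at least $1-d\nu2^{-m}$ we have
$$
|P(X')|\ge e^{-2d^3\nu}\|P\|.
$$

*Step 2: no shift of $P$ is small at $X$.* Condition on the signs and on $X'$, and parametrize $E$ by the non-leading coordinates. Those of $X$ are independent and uniform on intervals of length at least $1/(6d^2)$.

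For each $c$, the polynomial $P+c$ has modulus at least $|P(X')|/2$ at one of the points $0,X'\in E$. Apply Lemma 5 on $E$ from that point, with $\alpha=2^{-m-d^2}$ and $h=\alpha/(12d^2)$. Here $h/3\ge e^{-3d^2}$. A union bound over $\mathcal C$ shows that, with probability at least $1-d\nu2^{-m}$,
$$
|P(X)+c|\ge\tfrac12e^{-3d^3\nu}|P(X')|\qquad\text{for all }c\in\mathcal C.
$$

The two steps give the asserted inequality. By (8), they fail with probability at most $2d\nu2^{-m}\le\nu/(4\Delta J)$.

If $X$ is uniform on $I_\pm$, apply Step 2 on the whole space, with $X'\in\mathbb U$ a maximizer of $|P|$. ∎

### B.2 Slow and fast neurons

Call a function *tame* if it is real on $I$ and extends holomorphically to a neighbourhood of $\mathbb U$, with modulus at most $2$ on $\mathbb U$. An *admissible combination* is a real affine combination with at most $N$ nonzero weights, each bounded by $B$, and an arbitrary constant term.

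**Lemma 7 (Scale selection).** *Let $z$ be an admissible combination of tame functions, and let $u=\sigma(z)$. Apart from at most two exceptional indices, each $j\in\{1,\dots,J\}$ falls into one of the following cases.*

*(Slow) We have $\|z(\rho_j\cdot)-z(0)\|\le e^{-\gamma}$, and $\|u(\rho_j\cdot)-P_u\|\le4e^{-\lambda}$ for a real polynomial $P_u$ of degree $\nu_u\le\Delta J$.*

*(Fast) We have $\|z(\rho_j\cdot)-z(0)-Q\|\le1$ for a real polynomial $Q$ of degree at most $\Delta$, with $Q(0)=0$ and $\|Q\|\ge e^\gamma/2$.*

*If $\nu_u$ is set to zero outside the slow case, its average over $j$ is at most $d\Delta$.*

**Proof.** Let $\omega_j=\|z(\rho_j\cdot)-z(0)\|$. The Schwarz lemma gives $\omega_{j+1}\le e^{-\gamma}\omega_j$. Let $j_0\ge0$ be the least integer with $\omega_{j_0}\le1$, and declare $j_0-1$ and $j_0$ exceptional.

If $j>j_0$, then $\omega_j\le e^{-\gamma}$. Moreover, $|\operatorname{Im}z|\le1$ on $\rho_{j_0}\mathbb U$, so $u(\rho_j\cdot)$ is holomorphic and bounded by $1$ on $e^{(j-j_0)\gamma}\mathbb U$. By (4) we may take $\nu_u\le\Delta J/(j-j_0)$. The average of $\nu_u$ is thus at most $\Delta(1+\log J)\le\Delta(1+m)\le d\Delta$.

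If $j\le j_0-2$, then $\omega_j\ge e^\gamma\omega_{j+1}>e^\gamma$. Also $\|z-z(0)\|\le4NB\le e^\lambda/2$. Applying (4) with $s=\tau$ gives $Q$, and $\|Q\|\ge e^\gamma-1$. ∎

For a tame function $u$, (4) likewise gives $\|u(\rho_j\cdot)-P_u\|\le4e^{-\lambda}$ with degree $\nu_u\le\Delta$. We count tame functions as slow units.

In the fast case, call $x\in\frac12I$ *clear* for $z$ if $R=z(0)+Q(x)$ satisfies $|R|\ge e^{-\gamma/2}\|Q\|$. By Lemma 6 and (8),
$$
\text{a test point fails to be clear with probability at most }1/(4J).\tag{9}
$$

Let $x$ be clear, and let $w\in\mathbb C^d$ satisfy $\|w-x\|_\infty\le e^{-\tau}$. Then $|R|\ge e^{\gamma/2}/2$, and (5) gives
$$
|z(\rho_jw)-R|\le1+4e^{\gamma/2-\tau}|R|\le|R|/2.
$$
Since $e^{\gamma/2}/4\ge2^d\gamma\ge\Delta J\gamma=\lambda$, it follows from (2) that
$$
|\operatorname{Re}z(\rho_jw)|\ge\lambda,\qquad|u(\rho_jw)-H(R)|\le2e^{-\lambda}.\tag{10}
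$$

**Lemma 8 (Polynomial plus steps).** *Consider tame functions and a layer of at most $N$ neurons whose pre-activations are admissible combinations of them. Let $j$ be exceptional for none of these neurons. Let $G$ be an admissible combination of the tame functions and the neurons.*

*Then there are a real polynomial $P$ with $P(0)=0$ and a set $\mathcal C\subset\mathbb R$ with $|\mathcal C|\le2^{d^2}$ having the following property. If $x\in\frac12I$ is clear for every fast neuron, there is $c\in\mathcal C$ such that*
$$
|G(\rho_jw)-P(w)-c|\le e^{-4d\tau}\qquad\text{for all }w\in\mathbb C^d\text{ with }\|w-x\|_\infty\le e^{-\tau}.
$$
*The degree of $P$ is at most the largest $\nu_u$ among the units occurring in $G$.*

**Proof.** Replace each slow unit by $P_u$, and each fast neuron by its step $H(z(0)+Q(x))$. By (8) and (10), the total error is at most $4NBe^{-\lambda}\le e^{-4d\tau}$.

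Let $P$ be the nonconstant part of the resulting polynomial in $w$. It does not depend on $x$. The constant term depends on $x$ only through the strict signs of at most $N$ polynomials of degree at most $\Delta$. By Warren's theorem, with repeated polynomials if there are fewer than $d$, it takes at most $(4e\Delta N)^d\le2^{md}\le2^{d^2}$ values. ∎

### B.3 Two-layer restriction lemma

**Lemma 9 (Two layers at once).** *Let $r\le r'\le\ell\le L-1$. There are a random real affine map $A$ and a random number $\theta\ge e^{-4\tau}$ such that*
$$
A(\mathbb U)\subset\mathbb U,\qquad|\det A|=\theta^d,\qquad T_\ell\circ A=\theta\,T_{\ell-r'}\ \text{ on }I,\tag{11}
$$
*and the following holds. Take any tame functions followed by two sigmoid layers, with at most $N$ neurons and at most $N$ nonzero weights, each bounded by $B$. With probability at least $1-2dN/J$, all these functions and neurons are tame after composition with $A$.*

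**Proof.** *The map.* Choose $j$ uniformly in $\{1,\dots,J\}$ and, independently, a facet point $X$ of type $(\ell,r')$. Define a linear map $V$ by letting $V^{-1}x$ list first the numbers $x_0+s\cdot v$, one for each block $(x_0,v)$ of $x$, and then the non-leading coordinates of $x$. Then $|\det V|=1$ and $\|Vw\|_\infty\le d\|w\|_\infty$. Put
$$
A(w)=\rho_j\big(X+e^{-\tau}Vw/d\big),\qquad\theta=\rho_je^{-\tau}/d.
$$
For $w\in I$, Lemma 4 and homogeneity show that $T_{r'}$ takes the value $\theta w_i$ on the $i$-th block of $A(w)$. Together with (6), this gives (11).

*The good event.* We require three things.

1. The index $j$ is exceptional for no neuron of the first layer.
2. The point $X$ is clear for every fast neuron of the first layer.
3. For every pre-activation $G$ of the second layer, the pair $(P,\mathcal C)$ from Lemma 8 satisfies $|P(X)+c|\ge e^{-\tau/2}\|P\|$ for all $c\in\mathcal C$.

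Requirement 1 fails with probability at most $2N/J$. By (9), requirement 2 adds at most $N/(4J)$.

For requirement 3, note that $(P,\mathcal C)$ depends on $j$ but not on $X$, and that $6d^3\deg P\le6d^3\Delta J\le\tau/2$. So Lemma 6 applies for each fixed $j$. Bound $\deg P$ by the sum of $\nu_u$ over the units occurring in $G$. There are at most $N$ weights, so the sum of all these degrees has mean at most $Nd\Delta$. Requirement 3 thus adds at most $dN/(4J)$. The total is at most $2dN/J$.

*Tameness.* Assume the three requirements, and let $\|w-X\|_\infty\le e^{-\tau}$. At $\rho_jw$, slow units are holomorphic and bounded by $2$. By (10), so are fast neurons.

For a pre-activation $G$ of the second layer, put $R=P(X)+c\in\mathbb R$, with $c$ from Lemma 8. That lemma, (5) and requirement 3 give
$$
|G(\rho_jw)-R|\le e^{-4d\tau}+4e^{-\tau}\|P\|\le e^{-4d\tau}+4e^{-\tau/2}|R|\le\tfrac13(1+|R|).
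$$
By (3), $\sigma(G)$ is holomorphic and bounded by $2$ at $\rho_jw$. These points include all of $A(\mathbb U)$. ∎

We now iterate. Write $L-1=r_1+\dots+r_q$ with every $r_i\ge r$. Choose independent maps $A_1,\dots,A_q$ from Lemma 9, lowering $\ell$ from $L-1$ to $0$ by these amounts, and set $A=A_1\circ\dots\circ A_q$. The law of $A$ does not depend on the net, and
$$
A(I)\subset I,\qquad|\det A|=\theta^d,\qquad T_{L-1}(A(w))=\theta w_1\ \text{ on }I,\qquad\theta\ge e^{-4(d-1)\tau}.\tag{12}
$$

The input coordinates are tame. Apply Lemma 9 to layers $2i-1$ and $2i$, conditionally on $A_1,\dots,A_{i-1}$. For any net of size $N$ with weights bounded by $B$, we obtain
$$
\mathbb P\big(u\circ A\text{ is tame for every unit }u\text{ of layers }0,\dots,2q\big)\ge1-\frac{2d^2N}J\ge1-\frac{2N}{9N_0}.\tag{13}
$$

### B.4 Proof of Theorem 1

Let $F$ have depth $2q+1$, size $N\le N_0$ and weights bounded by $B$. It suffices to show that $\|F-f\|_{L^1(I)}>\varepsilon$.

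Fix $A$ in the event (13). Since $2N<J$, we can fix $j$ that is exceptional for no neuron of layer $2q+1$, composed with $A$. Put $\theta'=\theta\rho_j\ge e^{-(4d-2)\tau}$. By (12),
$$
f(A(\rho_jw))=\theta'(w_1)_+\qquad(w\in I).
$$

Apply Lemma 8 to $G=F\circ A$, obtaining $P$ and $\mathcal C$. At least one of $P_-=P$ and $P_+=P-\theta'w_1$ has norm at least $\theta'/2$. Fix such a sign, and let $Y$ be uniform on the corresponding box $I_\pm$.

The degree of $P_\pm$ is at most $\Delta J$. By (9) and Lemma 6, with probability at least $1-N/(4J)-1/4\ge1/2$, the point $Y$ is clear for all fast neurons and
$$
|P_\pm(Y)+c|\ge\tfrac12e^{-\tau/2}\theta'\qquad\text{for all }c\in\mathcal C.
$$
At every such point, Lemma 8 gives
$$
|(F-f)(A(\rho_jY))|\ge\tfrac12e^{-\tau/2}\theta'-e^{-4d\tau}\ge e^{-4d\tau}.
$$

The box $I_\pm$ has normalized measure $2^{-d-2}$, and $w\mapsto A(\rho_jw)$ multiplies measure by $(\theta')^d$. Therefore
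$$
\|F-f\|_{L^1(I)}\ge2^{-d-3}e^{-(4d^2+2d)\tau}>e^{-6d^2\tau}=\varepsilon.\qquad∎
$$

### B.5 Proof of Theorem 3

Choose $A$ as in (12). Independently, choose $j$ uniformly in $\{1,\dots,J\}$ and $Y$ uniformly in $I_+\cup I_-$. Let $\mu$ be the law of $A(\rho_jY)$, which is absolutely continuous. At this point $|T_{L-1}|\ge\theta\rho_j/4\ge\varepsilon$, so $g$ takes the value $H(Y_1)$.

The claim is trivial for $N>N_0$, so let $N\le N_0$. On the event (13), $z=F\circ A$ is an admissible combination of tame functions. Apply Lemma 7 to $z$, and condition on $A$ and on a non-exceptional $j$.

- In the slow case, $z(\rho_jY)$ is within $e^{-\gamma}\le1/J$ of a constant, while $H(Y_1)$ is a fair bit. The conditional squared error is at least $(\frac12-\frac1J)^2\ge\frac14-\frac1J$.
- In the fast case, (9) and (10) give $|z(\rho_jY)|\ge\lambda\ge2$ with probability at least $3/4$. The conditional squared error is at least $3/4$.

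Since $J\ge36N_0$ and $N\ge1$,
$$
\int(F-g)^2d\mu\ge\Big(1-\frac{2N}{9N_0}-\frac2J\Big)\Big(\frac14-\frac1J\Big)\ge\frac14\Big(1-\frac N{N_0}\Big).\qquad∎
$$

## Appendix C. Proof of Theorem 2

Implied constants in this appendix are absolute. The parameter $\eta\in(0,1/(2d)]$ is chosen in Appendix C.2.

### C.1 A two-layer module

Consider $T_\ell$ on $n=(k+1)^\ell\le d$ variables, with the tree (7). For $t\in\{\pm1\}^n$, define linear forms
$$
y_i^t=x_i+\sum_{j\text{ child of }i}t_jy_j^t.
$$
Each is a signed sum of distinct variables. Suppose none of them vanishes at $x$. Working up from the leaves, we find exactly one $t$ with $t_iy_i^t>0$ for all $i$. For this *correct* $t$ we have $y_0^t=T_\ell(x)$.

Two sigmoid layers compute, for all $t$,
$$
u_t=\frac4\eta\Big(\sigma(\eta y_0^t)-\frac12\Big),\qquad
b_t=\frac1\eta\sum_i\sigma\Big(-\frac{t_iy_i^t}\eta\Big),\qquad
G_t=\frac4\eta\big(\sigma(b_t+\eta u_t)-\sigma(b_t)\big).
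$$
This module has $(n+3)2^n$ neurons and size $\mathcal O(n^22^n)$. Since $0<\sigma'\le1/4$,
$$
|G_t|\le|u_t|\le\|x\|_1\qquad\text{for every }x.\tag{14}
$$

Now suppose that $\|x\|_1\le2d$ and that every $|y_i^t|\ge\sqrt\eta$.

- For the correct $t$, we have $b_t\le n\eta^{-1}e^{-1/\sqrt\eta}=\mathcal O(d\eta)$. The mean value theorem and $|4\sigma'(\xi)-1|\le|\xi|$ give $G_t=T_\ell(x)+\mathcal O(d^2\eta)$.
- For every other $t$, we have $b_t\ge1/(2\eta)$ and $\eta|u_t|\le1$, so $G_t=\mathcal O(d\eta)$.

Thus $\sum_tG_t$, $\sum_tt_0G_t$ and $\sum_{t:t_0=1}G_t$ approximate $T_\ell$, $|T_\ell|$ and $(T_\ell)_+$, respectively, within $\mathcal O(d^22^d\eta)$.

### C.2 Parts (a), (b) and (c)

**The net.** Choose integers $\ell_1,\dots,\ell_q\ge0$ with $\sum_i(\ell_i+1)=L$. Stage $i$ applies the module for $T_{\ell_i}$ to consecutive blocks of its input. For $i<q$, linear combinations of the results approximate the values of $T_{\ell_i+1}$, and these form the next input. Stage $q$ has one block and returns the approximation of $(T_{\ell_q})_+$. By (6), the exact version of this computation gives $f$.

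Merging consecutive affine maps yields a net $F$ of depth $2q$ with parameters bounded by $4\eta^{-2}$. The input dimension at least halves at each stage, so the input dimensions of all stages sum to at most $2d$.

**Accuracy.** There are at most $2d\,2^d$ forms $y_i^t$ in all. In the exact computation, each equals one original coordinate plus a function of the other coordinates. So, outside a subset of $I$ of measure at most $4d\,2^d\sqrt\eta$, all of them have modulus at least $2\sqrt\eta$.

The exact stages and the forms are 1-Lipschitz for $\|\cdot\|_1$. Outside the excluded set, induction over the stages therefore bounds the accumulated error by $\mathcal O(d^32^d\eta)$, provided that this bound is at most $\sqrt\eta$. On all of $I$, (14) gives $|F|\le d\,4^d$. Hence
$$
\|F-f\|_{L^p(I)}=\mathcal O\Big(d^32^d\eta+d\,4^d\big(4d\,2^d\sqrt\eta\big)^{1/p}\Big).
$$
Take $\eta=\varepsilon^{C_1p}$ with $C_1$ a large absolute constant. Since $\varepsilon\le2^{-d}$, the proviso holds and the error is at most $\varepsilon$. The parameters are bounded by $\varepsilon^{-\mathcal O(p)}$.

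**Size.** For (a), take $q=L$ and all $\ell_i=0$. Each module has $\mathcal O(1)$ neurons, and each unit feeds $\mathcal O(1)$ others. The size is $\mathcal O(d)$.

For (b), take $q=L-1$, $\ell_1=1$ and all other $\ell_i=0$. The first stage has $d/(k+1)$ modules of size $\mathcal O(k^22^k)$, and each of their second-layer neurons feeds $\mathcal O(1)$ units. The size is $\mathcal O(dk2^k)$.

For (c), take $q=\lfloor D/2\rfloor$. Since $q\le L\le q(r+1)$, we can choose all $\ell_i\le r$. There are then $\mathcal O(d2^m)$ neurons, so the size is $\mathcal O(d^24^m)$.

### C.3 Part (d)

We approximate the last ReLU with one layer. The construction is the standard quadrature route to the root-exponential rate found by Newman (1964) for rational functions.

We use the following trapezoidal estimate (Trefethen and Weideman, 2014, Theorem 5.1). Let $W$ be holomorphic in $|\operatorname{Im}s|<\beta$ and tend uniformly to zero at infinity there. Suppose its $L^1$ norm on each horizontal line of the strip is at most $M$. Then
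$$
\Big|h\sum_{i\in\mathbb Z}W(ih)-\int_{\mathbb R}W\Big|\le\frac{2M}{e^{2\pi\beta/h}-1}.
$$

Let $\psi(u)=\sigma(u+1)-\sigma(u-1)=\sinh1/(\cosh u+\cosh1)$ and $\chi=\psi(0)-\psi$. The function $\chi$ is even and nonnegative on $\mathbb R$. In the sector $|\arg u|\le\pi/4$ it is holomorphic and of order $\min\{|u|^2,1\}$. A change of variable gives
$$
\int_{\mathbb R}\chi(e^st)e^{-s}\,ds=c_0|t|,\qquad c_0>0.
$$

Let $K=\lceil\log(1/\eta)\rceil$. Apply the trapezoidal estimate with $\beta=\pi/4$, $M=\mathcal O(|t|)$ and $h=1/K$, and discard the nodes with $|s|>K$. The discarded terms sum to $\mathcal O((1+t^2)e^{-K})$. Divide by $c_0$ and average the result with $\frac4\eta(\sigma(\eta t)-\frac12)$. This gives a net $\Gamma$ with one hidden layer, $\mathcal O(K^2)$ neurons and parameters of order $1/\eta$, such that
$$
|\Gamma(t)-t_+|=\mathcal O\big((1+t^2)\eta\big),\qquad|\Gamma(t)|=\mathcal O(|t|)\qquad(t\in\mathbb R).
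$$

Approximate $T_{L-1}$ by $L-1$ stages with $\ell_i=0$, and then apply $\Gamma$. The error estimate of Appendix C.2 is unchanged up to constants. The net has depth $2L-1$ and size $\mathcal O(d+kK^2)=\mathcal O(p^2d\log^2(1/\varepsilon))$. ∎
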